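# Stability of Higher-Order Graphon Networks: Activations and a Sharp Counting Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order graph neural networks are typically discontinuous in cut distance as functions of graphons, but they are continuous on simple graphs (Herbst & Jegelka, 2025). We ask which activation functions make this continuity quantitative. For *Invariant Graphon Networks* (IWNs) of any order $k\ge3$, we prove that all networks with a given activation are Lipschitz on simple graphs if and only if the activation is *entire*. They are all Hölder if and only if it is *real-analytic*. Thus GELU, tanh and ReLU lie in three different classes.

Our key tool is *activated homomorphism densities*, which apply a function $\phi$ to a rooted pattern density before averaging. We identify the complex domain that governs their counting lemma,
$$\mathbb K=\{z\in\mathbb C:\ |z|\le1,\ 3|z|^{2/3}\le1+2\operatorname{Re}z\}.$$
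Holomorphy of $\phi$ near $\mathbb K$ is sufficient for a Lipschitz bound, and bounded holomorphy in its interior is necessary. Stability therefore has sharp phase transitions in the weights. A three-layer tanh network with gain $a$ is Lipschitz exactly when $a<2\pi$, and beyond this value its optimal Hölder exponent is of order $1/a$.

## 1 Introduction

Graph neural networks (GNNs) are applied to graphs of many sizes, and one would like similar graphs to receive similar outputs. For dense graphs, similarity is measured by the *cut distance* of graphon theory (Lovász & Szegedy, 2006; Lovász, 2012). Levie (2023) proved that a broad class of message passing networks is Lipschitz in this distance, and derived generalization and subsampling guarantees from that fact.

*Higher-order* models such as Invariant Graph Networks (IGNs) (Maron et al., 2019) are more expressive but less regular. Cai & Wang (2022) observed that IGNs on sampled simple graphs need not converge to their graphon value. Herbst & Jegelka (2025) introduced IWNs, traced this failure to cut distance discontinuity, and showed that continuity is restored on simple graphs. They proved a Lipschitz bound for a family of two-layer networks with an analytic activation and weights inside its radius of convergence. Deeper networks and general bounds were left open. Levin et al. (2025) and Yao et al. (2026) obtain transferable or cut-continuous models by changing the architecture.

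We keep the architecture and ask: *which activations make every IWN stable in cut distance, and at what weights does stability break for the others?* From the viewpoint of expressivity, all Lipschitz non-polynomial activations look alike. Stability turns out to depend on their singularities in the complex plane.

There is a classical analogue. Helson et al. (1959) showed that only entire functions operate on the Fourier–Stieltjes transforms of a nondiscrete locally compact abelian group, and Varopoulos (1967) connected such questions to tensor algebras. Our qualitative classification is in that spirit. The set $\mathbb K$ is also known, from products of two projections (Klaja, 2014) and as the range of third-order Bargmann invariants (Fernandes et al., 2024). To our knowledge, it has not appeared in graph limit theory before.

**Contributions.**

- We prove a counting lemma for *activated homomorphism densities* and show that $\mathbb K$ is exactly the domain on which it requires holomorphy (Theorem 3.2).
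- We characterize the activations for which all IWNs are Lipschitz, and those for which all are Hölder. The depth and width are unrestricted, and the answer is the same at every order $k\ge3$ (Theorem 4.3).
- We locate the exact weight at which a three-layer tanh network stops being Lipschitz, and determine its Hölder exponent beyond that weight up to a constant factor (Theorem 4.5).

## 2 Background

Graphs are finite and simple, and $[n]:=\{1,\dots,n\}$. Constants $C$ may change from line to line.

### 2.1 Graphon-Signals and Cut Distance

A **graphon** is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Fix $r>1$. A **graphon-signal** is a pair $(W,f)$ with $f:[0,1]\to[-r,r]$ measurable. The **cut norms** are
$$\|U\|_\square:=\sup_{S,T}\Big|\int_{S\times T}U\Big|,\qquad\|f\|_\square:=\sup_S\Big|\int_Sf\Big|.$$
The **cut distance** $\delta_\square$ is the infimum of $\|W-V\|_\square+\|f-g\|_\square$ over measure preserving relabelings of $(V,g)$. For real $U$ and real $v$ with $|v|\le1$, one has (Janson, 2013, § 4)
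$$\int\Big|\int U(x,y)v(y)\,dy\Big|\,dx\le4\|U\|_\square.\tag{1}$$

We identify graphs and graph-signals with their step functions, and write $\mathcal G_r$ for the set of graph-signals. Graphs are $\delta_\square$-dense among graphons.

For a graph $F$ on $[p]$ with $e(F)$ edges and $\boldsymbol d\in\mathbb N_0^p$, the **signal-weighted homomorphism density** is
$$t((F,\boldsymbol d),(W,f)):=\int\prod_if(x_i)^{d_i}\prod_{ij\in E(F)}W(x_i,x_j)\,d\boldsymbol x.$$
For $\boldsymbol d=0$ we write $t(F,W)$. With $D=\sum_id_i$, the counting lemma of Herbst & Jegelka (2025, Proposition C.1) gives
$$\operatorname{Lip}_{\delta_\square}t((F,\boldsymbol d),\cdot)\le4r^D(e(F)+D).\tag{2}$$

### 2.2 Invariant Graphon Networks

A *basis operator* sends a function on $[0,1]^k$ to a function on $[0,1]^\ell$. It integrates out some arguments and assigns the others to distinct output arguments. A *layer* forms linear combinations of basis operators applied to its input channels and adds constant biases. An **IWN** with activation $\varrho$ is a scalar-valued composition
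$$\mathcal N=\mathfrak T^{(S)}\circ\varrho\circ\dots\circ\varrho\circ\mathfrak T^{(1)}$$
of $S$ layers, with input channels $W(x,y)$ and $f(x)$. Its **order** is the largest number of arguments of a layer's output.

For $\alpha\in(0,1]$, we call $\mathcal N$ **$\alpha$-stable** if there is a constant $C$ such that
$$|\mathcal N(G,\boldsymbol f)-\mathcal N(G',\boldsymbol f')|\le C\,\delta_\square\big((G,\boldsymbol f),(G',\boldsymbol f')\big)^\alpha$$
for all pairs in $\mathcal G_r$, of equal or different sizes.

### 2.3 Tools from Analysis

**Bernstein's theorem** (Trefethen, 2013, Chapter 8). For $I=[a,b]$ and $R>1$, let
$$\mathcal E_R(I):=\{z:|z-a|+|z-b|<(b-a)(R+R^{-1})/2\}.$$
This ellipse has minor semi-axis $(b-a)(R-R^{-1})/4$. The Chebyshev polynomials $\tau_j$ of $I$ are bounded by $1$ on $I$ and by $R^j$ on $\mathcal E_R(I)$. A function holomorphic on $\mathcal E_R(I)$ has Chebyshev coefficients $O(R_1^{-j})$ for every $1<R_1<R$. Conversely, a function on $I$ whose uniform distance to the polynomials of degree $j$ is $O(R^{-j})$ extends holomorphically to $\mathcal E_R(I)$.

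**Whitney's theorem** (with the constant of Sendov, 1987). Let
$$\Delta_h^n\phi(s):=\sum_{j=0}^n(-1)^{n-j}\binom nj\phi(s+jh).$$
A continuous $\phi$ on $I$ is uniformly within $6\sup|\Delta_h^n\phi(s)|$ of a polynomial of degree less than $n$. The supremum is over $h>0$ and $[s,s+nh]\subseteq I$.

**Grothendieck's inequality** (see Pisier, 2012). For complex $m\times m$ matrices with entrywise product $\odot$, put
$$\|A\|_{\mathcal S}:=\max_{\|B\|_{\rm op}\le1}\|A\odot B\|_{\rm op},\qquad\|U\|_{\infty\to1}:=\max_{u,v\in[-1,1]^m}\Big|\sum_{x,y}U_{xy}u_xv_y\Big|.$$
The Schur multiplier norm $\|\cdot\|_{\mathcal S}$ is submultiplicative under $\odot$. For real $A$ and $U$,
$$\Big|\sum_{x,y}U_{xy}A_{xy}\Big|\le2\|A\|_{\mathcal S}\|U\|_{\infty\to1}.\tag{3}$$

## 3 Activated Homomorphism Densities

A higher-order network can count the extensions of a tuple of nodes to a pattern and pass the result through a nonlinearity. We isolate this operation.

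**Definition 3.1** (Activated homomorphism density). Let $F$ be a graph on $[p]$ with *roots* $1,\dots,k$. Let $E_0$ be the set of edges between roots, and let $E_1$ be the set of remaining edges. Put
$$w_W(x_1,\dots,x_k):=\prod_{ij\in E_0}W(x_i,x_j),\qquad c_W(x_1,\dots,x_k):=\int\prod_{ij\in E_1}W(x_i,x_j)\,dx_{k+1}\cdots dx_p.$$
For continuous $\phi:[0,1]\to\mathbb R$, define
$$t_\phi(F,W):=\int_{[0,1]^k}w_W\,\phi(c_W).$$

The choice $\phi(s)=s$ gives $t(F,W)$. Our main example is the triangle $\triangle$ with two roots. On a graph with $n$ nodes,
$$t_\phi(\triangle,G)=\frac2{n^2}\sum_{xy\in E(G)}\phi\Big(\frac{|N(x)\cap N(y)|}n\Big).$$

For $\phi(s)=s^j$, the function $t_\phi(F,\cdot)$ is the density of a simple graph, obtained by gluing $j$ copies of the non-root part of $F$ to the roots. By polynomial approximation, every $t_\phi(F,\cdot)$ is therefore $\delta_\square$-continuous. In particular, a Hölder bound on graphs is equivalent to the same bound on graphons.

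The set $\mathbb K$ from the abstract is convex and drop-shaped, with its tip at $1$. It meets the real line in $[-\frac18,1]$, and its interior contains $[0,1)$.

**Theorem 3.2** (Sharp counting lemma). *Let $\phi:[0,1]\to\mathbb R$ be continuous.*

1. *Suppose that $\phi$ extends holomorphically to the open $\varepsilon$-neighborhood of $\mathbb K$, where $0<\varepsilon\le1$, and that $|\phi|\le M$ there. Then, for every rooted graph $F$ and all graphons $W,V$,*
$$|t_\phi(F,W)-t_\phi(F,V)|\le\frac{24M}\varepsilon\,e(F)\,\delta_\square(W,V).$$
2. *If $t_\phi(\triangle,\cdot)$ is $1$-stable, then $\phi|_{[0,1)}$ extends to a bounded holomorphic function on the interior of $\mathbb K$.*

The proof is in Appendices A.1–A.3. Both directions use that $\mathbb K$ consists of the values $\langle\psi,PQ\psi\rangle$, where $P,Q$ are orthogonal projections and $\psi$ is a unit vector. For (1), this bounds the entrywise resolvent of $c_W$ as a Schur multiplier. For (2), tensor powers of $(\psi,P,Q)$ give perturbations of small cut norm that evaluate the Bernstein polynomials of $\phi$ at points of $\mathbb K$.

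A meromorphic function with a pole in $\mathbb K$ is unbounded on the interior of $\mathbb K$. By the identity theorem, the two conditions therefore coincide for meromorphic functions.

**Corollary 3.3.** *Let $\phi$ be meromorphic on $\mathbb C$, and real and finite on $[0,1]$. Then $t_\phi(\triangle,\cdot)$ is $1$-stable if and only if $\phi$ has no pole in $\mathbb K$. In that case every $t_\phi(F,\cdot)$ is $1$-stable.*

For example, for $a>0$ the graph parameter
$$\frac1{n^2}\sum_{xy\in E(G)}\frac1{a+|N(x)\cap N(y)|/n}$$
is Lipschitz in cut distance if and only if $a>1/8$.

Smaller domains of holomorphy correspond to Hölder bounds.

**Theorem 3.4** (Hölder counting lemma). *Let $\phi:[0,1]\to\mathbb R$ be continuous.*

1. *If $\phi$ extends holomorphically to $\mathcal E_R([0,1])$ with $1<R\le2$, then every $t_\phi(F,\cdot)$ is $\alpha$-stable for all $\alpha<\log_2R$.*
2. *For each $\alpha\in(0,1]$ there is $\kappa(\alpha)>0$, independent of $\phi$, with the following property. If $t_\phi(\triangle,\cdot)$ is $\alpha$-stable, then $\phi$ is given by a convergent power series on $|s-\frac14|<\kappa(\alpha)$.*

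See Appendix A.4. The proof of (2) turns finite differences of $\phi$ into quasirandom perturbations using Hadamard matrices. This device is borrowed from communication complexity (Shi & Zhu, 2009; Sherstov, 2011).

## 4 Stability of Invariant Graphon Networks

### 4.1 Characterization of Stable Activations

On simple graphs, activated densities are computed exactly by three-layer networks (Appendix B.1).

**Lemma 4.1.** *Let $\varrho$ be continuous and non-polynomial, and let $\phi(s)=\varrho(as+b)$. For every rooted graph $F$ on $[p]$, there is a three-layer IWN of order $p$ with activation $\varrho$ such that, on $\mathcal G_r$,*
$$\mathcal N(G,\boldsymbol f)=t_\phi(F,G)+\varrho(b)\big(1-t(F_0,G)\big),$$
*where $F_0$ is the graph induced by the roots. Hence $\mathcal N$ is $\alpha$-stable if and only if $t_\phi(F,\cdot)$ is.*

Upper bounds must handle nested nonlinearities. For layer $s$, let $L_s$ be the largest $\ell^1$ norm of the coefficients of an output channel, and let $b_s$ be the largest absolute bias.

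**Theorem 4.2** (Stability at any depth and order). *Let $\mathcal N$ be an $S$-layer IWN with activation $\varrho$.*

1. *Suppose that $\varrho(x)=\sum_j\gamma_jx^j$ for $|x|<R_\varrho$, and put $\tilde\varrho(x):=\sum_j|\gamma_j|x^j$. Define*
$$B_1:=2rL_1+b_1,\qquad B_{s+1}:=L_{s+1}\tilde\varrho(B_s)+b_{s+1}.$$
*If $B_1,\dots,B_{S-1}<R_\varrho$, then $\mathcal N$ is $1$-stable with constant $4B_S$. The condition always holds for entire $\varrho$.*
2. *If $\varrho$ is real-analytic on $\mathbb R$, then $\mathcal N$ is $\alpha$-stable for some $\alpha>0$, whatever its weights.*

The proof is in Appendix B.2. Part (1) carries the majorant argument of Herbst & Jegelka (2025) to all depths. For part (2), replacing each activation by a polynomial is not enough, since the degrees multiply from layer to layer. We instead truncate a generating series after every activation.

**Theorem 4.3** (Characterization). *Let $\varrho:\mathbb R\to\mathbb R$ be continuous and $k\ge3$. Consider all IWNs with activation $\varrho$ and order at most $k$.*

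1. *The following are equivalent: (a) all of them are $1$-stable; (b) all of them are $\alpha$-stable for one common $\alpha>0$; (c) $\varrho$ extends to an entire function.*
2. *Each of them is $\alpha$-stable for some $\alpha>0$, possibly depending on the network, if and only if $\varrho$ is real-analytic.*

See Appendix B.3. Common activations are classified as follows.

| Activation | Behavior on simple graphs, for order $k\ge3$ |
|---|---|
| GELU (exact form), erf, sine, polynomials | Every network is Lipschitz. |
| tanh, sigmoid, softplus, Swish | Every network is Hölder, with no common exponent. |
| ReLU, leaky ReLU, ELU, hard-swish | Some three-layer network is not Hölder for any exponent. |

In particular, IWNs with GELU are Lipschitz for every choice of weights, while retaining the $k$-WL expressivity proved by Herbst & Jegelka (2025).

The assumption $k\ge3$ is needed. At order two, the message passing argument of Levie (2023) applies (Appendix B.4).

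**Proposition 4.4.** *Every IWN of order at most two with a $C^\infty$ activation is $1$-stable.*

### 4.2 A Phase Transition in the Weights

For $a>0$, let $\mathcal N_a$ be the tanh network of Lemma 4.1 with $F=\triangle$ and $\phi(s)=\tanh(a(s-\frac14))$. It tests each edge for whether its endpoints have more than a quarter of all nodes as common neighbors. The gain $a$ sets the sharpness of the test.

**Theorem 4.5** (Phase transition). *The network $\mathcal N_a$ is $1$-stable if and only if $a<2\pi$. For $a\ge2\pi$,*
$$\frac4a\le\sup\{\alpha:\mathcal N_a\text{ is }\alpha\text{-stable}\}\le\frac{200}a.$$

The proof is in Appendix B.5. Thus some restriction on the weights, as in Theorem 4.2(1), is unavoidable for tanh.

### 4.3 Transferability

Let $X_n$ be an $n$-node simple graph-signal sampled from $(W,f)$. For large $n$, its expected cut distance to $(W,f)$ is at most $15(\log n)^{-1/2}$ (Levie, 2023). By Jensen's inequality, every $\alpha$-stable network satisfies
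$$\mathbb E|\mathcal N(X_n)-\mathcal N(X_m)|\le C\big((\log n)^{-\alpha/2}+(\log m)^{-\alpha/2}\big).$$
Hence the two-layer bound of Herbst & Jegelka (2025, Theorem 5.4) holds for all IWNs with entire activation. Our lower bounds concern worst-case pairs of graphs and do not rule out faster rates for random samples.

## 5 Conclusion

From order three on, the cut distance stability of IWNs is decided by the holomorphic extension of the activation. Entire activations are exactly those that guarantee Lipschitz bounds, and real-analytic activations are exactly those that guarantee Hölder bounds. For activated homomorphism densities, the critical domain is $\mathbb K$.

Three questions remain. Theorem 3.2 does not determine the precise boundary regularity needed for non-meromorphic $\phi$. The exponent in Theorem 4.5 is known only up to a constant factor. Finally, we do not have an exact criterion, in the manner of Corollary 3.3, for an individual network of arbitrary depth.

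# Appendices

## A Activated Homomorphism Densities

A *rectangle* is an $m\times m$ matrix $\mathbb 1_{S\times T}$ with $S,T\subseteq[m]$, possibly empty. Let $\mathcal R_m$ be the convex hull of the rectangles. Functions of matrices are always applied entrywise. Inner products are antilinear in the first argument.

### A.1 The Set $\mathbb K$

The description of $\mathbb K$ by projections is known (Klaja, 2014; Fernandes et al., 2024). We include a short proof.

**Lemma A.1.** *The set $\mathbb K$ consists of the numbers $\langle\psi,PQ\psi\rangle$, where $\psi$ is a unit vector and $P,Q$ are orthogonal projections in a finite-dimensional complex Hilbert space. It is compact and convex, its interior contains $[0,1)$, and it lies in the closure of $\mathcal E_2([0,1])$.*

*Proof.* Let $z=\langle\psi,PQ\psi\rangle$. Since $0\in\mathbb K$, assume $z\ne0$. Let $a,b$ be the normalizations of $P\psi,Q\psi$. Then $z=\langle\psi,a\rangle\langle a,b\rangle\langle b,\psi\rangle$, so $|z|\le1$. The Gram determinant of $\psi,a,b$ is
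$$1-|\langle\psi,a\rangle|^2-|\langle a,b\rangle|^2-|\langle b,\psi\rangle|^2+2\operatorname{Re}z\ge0.$$
The AM–GM inequality now gives $z\in\mathbb K$.

Conversely, let $z=w^3\in\mathbb K$. The Hermitian $3\times3$ matrix with unit diagonal and $g_{12}=g_{23}=g_{31}=w$ has nonnegative principal minors. It is therefore the Gram matrix of unit vectors $\psi,a,b$, and the projections onto $a$ and $b$ realize $z$.

Compactness is clear, and convexity follows by taking direct sums. Since $0$ is an interior point and $1\in\mathbb K$, the interior contains $[0,1)$.

It remains to show that $|z|+|1-z|\le\frac54$ on $\mathbb K$. This is immediate for $|z|\le\frac18$. For $|z|=s^3$ with $s\in[\frac12,1]$,
$$|1-z|^2\le2-3s^2+s^6\le(\tfrac54-s^3)^2.$$
The last inequality holds because $\frac52s^3-3s^2+\frac7{16}$ is convex on $[\frac12,1]$ and nonpositive at both endpoints. ∎

### A.2 Proof of Theorem 3.2(1)

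The next lemma computes a numerical range bound and applies the standard resolvent estimate (Bonsall & Duncan, 1971).

**Lemma A.2.** *For $c\in\mathcal R_m$ and $\zeta\notin\mathbb K$, we have $\|(\zeta-c)^{-1}\|_{\mathcal S}\le1/\operatorname{dist}(\zeta,\mathbb K)$.*

*Proof.* Let $|\omega|=1$, $0<t\le\frac14$, and $\sigma(\omega):=\max_{z\in\mathbb K}\operatorname{Re}(\omega z)$. Write $J$ for the all-ones matrix. A rectangle $\Pi=\mathbb 1_{S\times T}$ acts by $\Pi\odot B=P_SBP_T$, where $P_S,P_T$ are coordinate projections.

Every contraction is a convex combination of unitaries. So for some unitary $B$ and unit vectors $u,v$,
$$\|J+t\omega\Pi\|_{\mathcal S}=|\langle Bu,(B+t\omega P_SBP_T)v\rangle|=|\langle u,v\rangle+t\omega\langle u,PQv\rangle|,$$
where $P=B^*P_SB$ and $Q=P_T$. Multiply $u$ by a phase so that $\langle u,v\rangle\ge0$, and put $d=\|u-v\|$. Then $\langle u,v\rangle=1-d^2/2$. Moreover, $\langle u,PQv\rangle$ is within $d$ of $z:=\langle v,PQv\rangle\in\mathbb K$. Hence
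$$\begin{aligned}\|J+t\omega\Pi\|_{\mathcal S}&\le(1-\tfrac{d^2}2)|1+t\omega z|+\tfrac{td^2}2+td\\&\le|1+t\omega z|-\tfrac{d^2}4+td\\&\le1+t\sigma(\omega)+\tfrac32t^2.\end{aligned}$$
The second line uses $|1+t\omega z|\ge1-t$. The third uses $|1+w|\le1+\operatorname{Re}w+|w|^2/2$.

By convexity, the bound holds with $c$ in place of $\Pi$. Writing $e^{t\omega c}=\lim_n(J+t\omega c/n)^{\odot n}$, we obtain $\|e^{t\omega c}\|_{\mathcal S}\le e^{t\sigma(\omega)}$ for all $t>0$.

Since $\mathbb K$ is convex, we can choose $\omega$ with $\operatorname{Re}(\omega\zeta)-\sigma(\omega)=\operatorname{dist}(\zeta,\mathbb K)$. The claim follows from
$$(\zeta-c)^{-1}=\omega\int_0^\infty e^{-t\omega\zeta}e^{t\omega c}\,dt.\qquad∎$$

**Lemma A.3.** *For all graphons $W,V$, we have $\|c_W-c_V\|_1\le4|E_1|\,\|W-V\|_\square$.*

*Proof.* Replace $W$ by $V$ one edge at a time. In the term for $ij\in E_1$, one endpoint, say $j$, is not a root. Integrate over $x_j$ first. The other factors containing $x_j$ do not contain $x_i$, because $F$ is simple. All remaining factors lie in $[0,1]$. Apply (1) in the variables $x_i,x_j$. ∎

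*Proof of Theorem 3.2(1).* The boundary of the $\varepsilon/2$-neighborhood of $\mathbb K$ is a convex curve in the disc of radius $3/2$, so its length is at most $3\pi$. Cauchy's formula on this curve and Lemma A.2 give
$$\|\phi(c)\|_{\mathcal S}\le3M/\varepsilon\qquad\text{for all }m\text{ and all }c\in\mathcal R_m.\tag{4}$$
Cauchy's estimate also gives $|\phi'|\le M/\varepsilon$ on $[0,1]$.

By continuity and density, we may assume that $W$ is the step function of a graph with cells $I_1,\dots,I_m$. By invariance under relabeling, it suffices to prove the bound with $\|W-V\|_\square$ for arbitrary $V$. Write
$$t_\phi(F,W)-t_\phi(F,V)=\int(w_W-w_V)\,\phi(c_W)+\int w_V\big(\phi(c_W)-\phi(c_V)\big).\tag{5}$$
By Lemma A.3, the second integral has modulus at most $4(M/\varepsilon)|E_1|\,\|W-V\|_\square$.

Telescope the first integral over $E_0$. In the term for the edge $ij$, fix all other roots. The other edge factors then have the form $u(x_i)v(x_j)$, with $u,v$ taking values in $[0,1]$.

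As a function of $(x_i,x_j)$, the density $c_W$ is given by an $m\times m$ matrix $c$. For fixed non-root variables, the product over $E_1$ is a rectangle, because $ij\notin E_1$. Thus $c\in\mathcal R_m$. The term equals $\sum_{x,y}U_{xy}\phi(c_{xy})$, where
$$U_{xy}=\int_{I_x\times I_y}(W-V)\,(u\otimes v).$$
By (1), $\|U\|_{\infty\to1}\le4\|W-V\|_\square$. By (3) and (4), the term has modulus at most $24(M/\varepsilon)\|W-V\|_\square$. Summing over the edges finishes the proof. ∎

### A.3 Proof of Theorem 3.2(2)

We first convert stability into a matrix inequality.

**Lemma A.4.** *Suppose that $t_\phi(\triangle,\cdot)$ is $\alpha$-stable. There is a constant $C$ such that for all $m$, $c\in\mathcal R_m$, $U\in[-1,1]^{m\times m}$ and $\eta\in(0,\frac12)$,*
$$\Big|m^{-2}\sum_{x,y}U_{xy}\,\phi\big((1-2\eta)c_{xy}\big)\Big|\le C\eta^{2\alpha-2}\big(m^{-2}\|U\|_{\infty\to1}\big)^\alpha.$$

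*Proof.* Recall that the Hölder bound extends to all graphons. We first check that $\phi$ is $\alpha$-Hölder on $[0,1]$. On the constant graphon $p$, the value of $t_\phi(\triangle,\cdot)$ is $p\,\phi(p^2)$, which handles $[\frac13,1]$. On the balanced tripartite graphon with densities $1,1,s$, the value is $\frac29\big(2\phi(s/3)+s\,\phi(1/3)\big)$, which handles $[0,\frac13]$.

Write $c=\sum_j\lambda_j\mathbb 1_{S_j\times T_j}$ as a convex combination. Partition $[0,1]$ into $X,Y,Z$ of measures $\eta,\eta,1-2\eta$. Split each of $X$ and $Y$ into $m$ equal cells, and split $Z$ into cells $Z_j$ of measure $(1-2\eta)\lambda_j$.

Define graphons $W^\pm$ as follows. Join $Z_j$ with weight $1$ to the cells of $X$ indexed by $S_j$ and to the cells of $Y$ indexed by $T_j$. Between cell $x$ of $X$ and cell $y$ of $Y$, use the weight $(1\pm U_{xy})/2$. All other weights are zero. Then
$$\|W^+-W^-\|_\square\le2\eta^2m^{-2}\|U\|_{\infty\to1},\qquad c_{W^+}=(1-2\eta)c\ \text{ on }X\times Y.$$

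Apply (5) to $W^+$ and $W^-$. Its first integral is
$$2\eta^2m^{-2}\sum_{x,y}U_{xy}\,\phi\big((1-2\eta)c_{xy}\big).$$
Its left side has modulus at most $C\|W^+-W^-\|_\square^\alpha$ by assumption. So does its second integral, by Lemma A.3 and Jensen's inequality. Dividing by $2\eta^2$ gives the claim. ∎

*Proof of Theorem 3.2(2).* For $\alpha=1$, Lemma A.4 is homogeneous in $U$ and uniform in $\eta$. Let $\eta\to0$ and treat real and imaginary parts separately. This gives
$$\Big|\sum_{x,y}U_{xy}\phi(c_{xy})\Big|\le C\|U\|_{\infty\to1}\qquad\text{for all }U\in\mathbb C^{m\times m},\ c\in\mathcal R_m.\tag{6}$$

Let $z=\langle\psi,PQ\psi\rangle\in\mathbb K$. Put $P_1=P$ and $P_0=I-P$. For $x\in\{0,1\}^n$, put $P_x=P_{x_1}\otimes\dots\otimes P_{x_n}$, and define $Q_y$ in the same way. With $\Psi=\psi^{\otimes n}$, set
$$U_{xy}:=\langle\Psi,P_xQ_y\Psi\rangle=\prod_{i=1}^n\langle\psi,P_{x_i}Q_{y_i}\psi\rangle,\qquad c_{xy}:=\frac1n\sum_{i=1}^nx_iy_i.$$
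In quantum mechanics, $U$ is known as a Kirkwood–Dirac quasiprobability distribution. Clearly $c\in\mathcal R_{2^n}$.

The projections $P_x$ are mutually orthogonal, and so are the $Q_y$. Hence $\sum_xu_xP_x$ and $\sum_yv_yQ_y$ are contractions whenever $|u_x|,|v_y|\le1$. It follows that $\|U\|_{\infty\to1}\le1$.

In each coordinate, the pair $(x_i,y_i)=(1,1)$ has weight $z$, and the other three pairs have total weight $1-z$. So (6) reads
$$\Big|\sum_{j=0}^n\binom njz^j(1-z)^{n-j}\phi(j/n)\Big|\le C\qquad\text{for all }n\text{ and all }z\in\mathbb K.$$
These are the Bernstein polynomials of $\phi$, which converge to $\phi$ on $[0,1]$. The interior of $\mathbb K$ is connected and contains $[0,1)$. By Vitali's theorem, they converge on this interior to a holomorphic function bounded by $C$. ∎

### A.4 Proof of Theorem 3.4

**(1).** Fix $1<R_1<R$ and $R_2>2$. Expand $\phi=\sum_ja_j\tau_j$ with $|a_j|\le CR_1^{-j}$. By Lemma A.1, $\mathcal E_{R_2}([0,1])$ contains a neighborhood of $\mathbb K$. By Theorem 3.2(1), $t_{\tau_j}(F,\cdot)$ is therefore $CR_2^j$-Lipschitz. It is also bounded by $1$. For graphons at cut distance $\delta$, we obtain
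$$|t_\phi(F,W)-t_\phi(F,V)|\le C\sum_jR_1^{-j}\min\{1,R_2^j\delta\}\le C\delta^{\log R_1/\log R_2}.$$
Now take $R_1$ close to $R$ and $R_2$ close to $2$.

**(2).** Let $q\ge2$ be a power of two, and let $H_0$ be a $q\times q$ Hadamard matrix. The matrix
$$H=\begin{pmatrix}H_0&-H_0\\-H_0&H_0\end{pmatrix}$$
has operator norm $2\sqrt q$, and exactly half of its entries equal $1$. Put $U=H^{\otimes n}$ and $m=(2q)^n$. Then
$$m^{-2}\|U\|_{\infty\to1}\le m^{-1}\|U\|_{\rm op}=q^{-n/2}.$$

Let $j_{xy}:=\#\{i:H_{x_iy_i}=1\}$. For uniform $x,y$, this count is binomial with parameters $n$ and $\frac12$, and $U_{xy}=(-1)^{n-j_{xy}}$. The matrix $(j_{xy})$ is a sum of $2qn$ rectangles, one for each coordinate and each row of $H$. Consequently $c_{xy}=2(s+hj_{xy})$ defines an element of $\mathcal R_m$ whenever $s,h\ge0$ and $s+2qnh\le\frac12$. Lemma A.4 with $\eta=\frac14$ yields
$$|\Delta_h^n\phi(s)|\le C\,(2q^{-\alpha/2})^n\qquad\text{if }s,h\ge0\text{ and }s+2qnh\le\tfrac12.\tag{7}$$

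Choose $q$ with $q^{\alpha/2}\ge4$. Let $I$ be the interval of length $1/(10q)$ centered at $\frac14$. Every $[s,s+nh]\subseteq I$ satisfies the condition in (7). By Whitney's theorem, $\phi|_I$ is within $C2^{-n}$ of a polynomial of degree less than $n$. By Bernstein's theorem, it extends holomorphically to $\mathcal E_2(I)$. This ellipse contains the disc around $\frac14$ of radius $\kappa(\alpha):=3/(80q)$, whose real diameter lies in $I$. ∎

## B Stability of Invariant Graphon Networks

### B.1 Proof of Lemma 4.1

The first layer can form $\sigma(\boldsymbol x)=\sum_{ij\in E(F)}W(x_i,x_j)$. On graphs, this takes values in $\{0,\dots,e(F)\}$. The functions $s\mapsto\varrho(us+v)$ span a dense subspace of $C[0,e(F)]$ (Leshno et al., 1993), so they span all functions on this finite set.

Hence a linear combination of first-layer neurons equals $\mathbb 1\{\sigma=e(F)\}$ exactly. The second layer integrates out the non-roots and outputs $a\,w_Wc_W+b$. Since $w_W\in\{0,1\}$,
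$$\varrho(a\,w_Wc_W+b)=w_W\,\phi(c_W)+(1-w_W)\,\varrho(b).$$
The third layer integrates out the roots. The last assertion holds because $t(F_0,\cdot)$ is Lipschitz by (2). ∎

### B.2 Proof of Theorem 4.2

We work with absolutely convergent series of rooted densities. Series of unrooted densities were studied by Diao et al. (2015).

Let $\Omega_k$ be the set of graph-signals in $\mathcal G_r$ together with a $k$-tuple of nodes. Consider a pattern $\boldsymbol F=(F,\boldsymbol d)$, where $F$ is a simple graph with $k$ roots. Let $t_{\boldsymbol F}:\Omega_k\to\mathbb R$ be its signal-weighted density with the root variables left unintegrated. Assign it the weight
$$\omega(\boldsymbol F):=2^{e(F)}(2r)^{\sum_id_i}.$$
Let $\mathcal A_k$ consist of the functions $g=\sum a_{\boldsymbol F}t_{\boldsymbol F}$ with complex coefficients and $\sum|a_{\boldsymbol F}|\,\omega(\boldsymbol F)<\infty$. Define $\|g\|_{\mathcal A}$ as the infimum of this sum over all representations of $g$.

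**Lemma B.1.** *The space $\mathcal A_k$ is a unital Banach algebra under pointwise multiplication, and $\|g\|_\infty\le\|g\|_{\mathcal A}$. Every basis operator is a contraction $\mathcal A_k\to\mathcal A_\ell$. Every $g\in\mathcal A_0$ is Lipschitz on $\mathcal G_r$ with constant $4\|g\|_{\mathcal A}$.*

*Proof.* We have $\|t_{\boldsymbol F}\|_\infty\le\omega(\boldsymbol F)$. This gives the norm inequality and shows that $\mathcal A_k$ is the quotient of a weighted $\ell^1$ space by a closed subspace.

The product of two rooted densities is the density of the pattern obtained by gluing at the roots and adding exponents. Parallel edges may be deleted, since adjacency values are $0$ or $1$. The resulting weight is at most the product of the two weights.

A basis operator unroots some vertices, adds isolated roots and renumbers the roots. None of these steps changes the weight.

The last claim follows from (2) and $e(F)+D\le2^{e(F)+D}$. ∎

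*Proof of Theorem 4.2(1).* The input channels have norm at most $2r$ in $\mathcal A_2$. If $g$ is real and $\|g\|_{\mathcal A}\le B<R_\varrho$, then $\sum_j\gamma_jg^j$ converges in the algebra to $\varrho(g)$, with norm at most $\tilde\varrho(B)$. By induction, every output channel of layer $s$ has norm at most $B_s$. Apply the last claim of Lemma B.1. ∎

For part (2), call $g:\Omega_k\to\mathbb R$ **approximable** if there are $C,\beta\ge1$ and $g_0,g_1,\dots\in\mathcal A_k$ with
$$\|g-g_j\|_\infty\le C4^{-j},\qquad\|g_j\|_{\mathcal A}\le C\beta^j.$$
Any other geometric rate of decay gives the same notion, by passing to an arithmetic subsequence.

**Lemma B.2.** *If $g$ is approximable and $\varrho$ is real-analytic on $\mathbb R$, then $\varrho(g)$ is approximable.*

*Proof.* Let $I$ be a nondegenerate compact interval containing the range of $g$. The function $\varrho$ is holomorphic on some ellipse $\mathcal E_R(I)$. Let $p_m$ be its Chebyshev partial sum of degree $m$. By Bernstein's theorem, there are $\theta<1$ and $\eta>0$ such that, for all $m$,
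$$|p_m-\varrho|\le C\theta^m\ \text{ on }I,\qquad|p_m(\zeta)|\le C\ \text{ if }\operatorname{dist}(\zeta,I)\le\eta.$$

For a fixed large $j_0$, define
$$g(z):=g_{j_0}+\sum_{j>j_0}z^j(g_j-g_{j-1}).$$
For $|z|<4$ this series converges in $\|\cdot\|_\infty$, and $g(1)=g$. For $|z|\le2$ we have $\|g(z)-g\|_\infty\le C2^{-j_0}$, and we choose $j_0$ so that this is at most $\eta$. For $|z|<1/\beta$ the series also converges in $\mathcal A_k$. Let $M$ bound $\|g(z)\|_{\mathcal A}$ on $|z|\le1/(2\beta)$.

Expand
$$p_m(g(z))=\sum_{l\ge0}g_{m,l}\,z^l,\qquad g_{m,l}\in\mathcal A_k.$$
We bound the coefficients on two circles. On $|z|=2$ we have $\|p_m(g(z))\|_\infty\le C$, so Cauchy's estimate gives
$$\|g_{m,l}\|_\infty\le C2^{-l}.$$
Next fix $x_0\in I$. The $i$-th Taylor coefficient of $p_m$ at $x_0$ has modulus at most $C\eta^{-i}$. On $|z|=1/(2\beta)$, we therefore have
$$\|p_m(g(z))\|_{\mathcal A}\le C\sum_{i\le m}\Big(\frac{M+|x_0|}\eta\Big)^i\le CB^m$$
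for some $B$ independent of $m$. Cauchy's estimate in $\mathcal A_k$ gives $\|g_{m,l}\|_{\mathcal A}\le CB^m(2\beta)^l$.

The truncation $\tilde g_m:=\sum_{l\le m}g_{m,l}$ thus satisfies
$$\|\varrho(g)-\tilde g_m\|_\infty\le C(\theta^m+2^{-m}),\qquad\|\tilde g_m\|_{\mathcal A}\le C(m+1)(2\beta B)^m.\qquad∎$$

*Proof of Theorem 4.2(2).* The input channels are approximable. Layers preserve this property by Lemma B.1, and activations preserve it by Lemma B.2. So $\mathcal N$ is approximable on $\Omega_0=\mathcal G_r$.

For inputs at cut distance $\delta\le1$, the outputs therefore differ by at most $2C4^{-j}+4C\beta^j\delta$ for every $j$. If $\delta=0$, let $j\to\infty$. Otherwise, choose the least $j$ with $(4\beta)^j\ge1/\delta$. This gives a Hölder bound with $\alpha=\log4/\log(4\beta)$. The case $\delta>1$ follows from boundedness of $\mathcal N$. ∎

### B.3 Proof of Theorem 4.3

Theorem 4.2 gives (c) ⇒ (a) and sufficiency in part (2). The implication (a) ⇒ (b) is trivial.

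For the converses, we may assume that $\varrho$ is not a polynomial. Given $x_0\in\mathbb R$ and $a>0$, apply Lemma 4.1 with $F=\triangle$ and
$$\phi(s)=\varrho\big(x_0+a(s-\tfrac14)\big).$$
The resulting network has order three. If it is $\alpha$-stable, Theorem 3.4(2) shows that $\varrho$ is given by a power series on $|x-x_0|<a\,\kappa(\alpha)$.

Taking $a=1$ and varying $x_0$ proves necessity in part (2). If one $\alpha$ works for all networks, take $x_0=0$ and let $a\to\infty$. Then $\varrho$ is given by a power series with infinite radius of convergence, which proves (b) ⇒ (c). ∎

### B.4 Proof of Proposition 4.4

Restrict to $\{0,1\}$-valued graphons, a class that is closed under relabeling. Call a vector-valued node feature $g=g_{W,f}$ *regular* if it is uniformly bounded and, as a function of $(W,f)$, Lipschitz from the cut norm to $L^1$. The signal is regular, since $\|f\|_1\le2\|f\|_\square$.

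View all channels as functions of two variables. We claim that each has the form
$$\Phi_0(g(x),g(y))+W(x,y)\,\Phi_1(g(x),g(y)),$$
with $g$ regular and $\Phi_0,\Phi_1$ smooth. Linear combinations and transposition preserve this form. So does $\varrho$, because $W\in\{0,1\}$.

It remains to show that the integral of such a channel over $y$ is regular, since it can then be appended to $g$. Replacing $g$ by $g'$ changes the integral by at most $C\|g-g'\|_1$ in $L^1$. To replace $W$ by $V$, expand $\Phi_1$ in an absolutely convergent Fourier series on a box containing all its arguments. Each term is a multiple of a unimodular function of $x$ times a unimodular function of $y$. By (1), the total change is at most $C\|W-V\|_\square$.

The output of the network is thus a regular feature that is constant in $x$. Taking the infimum over relabelings gives the claim. ∎

### B.5 Proof of Theorem 4.5

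By Lemma 4.1, it suffices to study $t_\phi(\triangle,\cdot)$. The poles of $\phi$ are $\frac14\pm iy_j$, where $y_j=\pi(j+\frac12)/a$ for $j\ge0$.

**Threshold.** The point $z=\frac14+iy$ lies in $\mathbb K$ if and only if $|z|^2\le\frac18$, that is, $|y|\le\frac14$. By Corollary 3.3, the network is $1$-stable if and only if $y_0>\frac14$. This is the condition $a<2\pi$.

**Lower bound on the exponent.** Let $a\ge2\pi$ and $\log R=\operatorname{arsinh}(\pi/a)$, so that $R<2$. The ellipse $\mathcal E_R([0,1])$ has minor semi-axis $y_0$ and hence contains no pole. Since $\operatorname{arsinh}x\ge0.96x$ on $[0,\frac12]$, we have $\log_2R>4/a$. Apply Theorem 3.4(1).

**Upper bound on the exponent.** Suppose that the network is $\alpha$-stable. Take
$$n=2m-1,\qquad h=\frac1{14n},\qquad s=\frac14-\frac{nh}2.$$
Then $s+4nh=\frac12$, so (7) with $q=2$ gives
$$|\Delta_h^n\phi(s)|\le C\,2^n\,2^{-\alpha n/2}.\tag{8}$$

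In the variable $x$ centered at $\frac14$, the nodes of this difference are $\pm(l-\frac12)h$ for $l\in[m]$. We use the partial fraction expansion
$$\tanh(ax)=\frac1a\sum_{j\ge0}\Big(\frac1{x-iy_j}+\frac1{x+iy_j}\Big).$$
The $n$-th difference of $1/(x-w)$ on nodes $x_0,\dots,x_n$ is $(-1)^nn!\,h^n/\prod_i(x_i-w)$. For $w=\pm iy$, the denominator equals
$$(-1)^m\prod_{l\le m}\big(y^2+(l-\tfrac12)^2h^2\big).$$
All poles therefore contribute with the same sign, and we keep only the pair $j=0$. We have
$$\prod_{l\le m}\Big(1+\frac{y_0^2}{(l-\frac12)^2h^2}\Big)\le\cosh\frac{\pi y_0}h,\qquad\frac{n!}{\prod_{l\le m}(l-\frac12)^2}=2^{n+1}\frac{(n-1)!!}{n!!}\ge\frac{2^{n+1}}n,$$
where the first bound is the product formula for $\cosh$. It follows that
$$|\Delta_h^n\phi(s)|\ge\frac{2^{n+2}}{a\,nh\cosh(\pi y_0/h)}\ge\frac{56}a\,2^n\,e^{-7\pi^2n/a}.$$
Comparing with (8) as $n\to\infty$ gives
$$\alpha\le\frac{14\pi^2}{a\log2}<\frac{200}a.\qquad∎$$
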